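# Trimmed Mercer Spectra: Gram Matrices and Hellinger Minimax Risks for General Kernels and Measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a measurable kernel $k$ and a probability measure $\nu$, the eigenvalues of the integral operator $T_k$ are commonly used to predict the spectrum of the Gram matrix of $n$ random points and the accuracy with which functions can be learned from these points. Without control of the eigenfunctions, both predictions can be wrong. We show how to correct them: one deletes a set $N$ from the domain at the price of $n\nu(N)$ dimensions. For every measurable kernel, the resulting deterministic quantity gives the expected effective dimension of the Gram matrix within a factor of 4, for all sample sizes and regularization parameters. The same device gives, up to universal constants, the minimax risk of regression with Gaussian noise over every ball of a Hilbert space that maps continuously into $L_0(\nu)$, and the learning curve of Gaussian process regression. In these two results the squared error is truncated at the noise variance, which is equivalent to using the squared Hellinger distance. None of the three results requires boundedness, integrability, separability, or assumptions on eigenfunctions. We give two applications to separable reproducing kernel Hilbert spaces. If $T_k$ has regularly varying eigenvalues of index less than $-1$, they are asymptotically equal to the empirical eigenvalues throughout the range $1\ll j\ll n$ if and only if the averaged squared eigenfunctions are uniformly integrable. Moreover, for the truncated loss, least squares support vector machines attain every rate $n^{-\gamma}$, $1/2<\gamma<1$, that any method attains on a ball of the space.

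**Keywords** Reproducing kernel Hilbert spaces · Integral operators · Gram matrices · Minimax risk · Statistical learning theory

**Mathematics Subject Classification** 46E22 · 47B34 · 60B20 · 62C20 · 62G08 · 68T05

## 1 Introduction

Kernel methods see a kernel through its Gram matrix, whereas their theory is mostly written in terms of its integral operator. The goal of this work is to determine what connects the two when the kernel is only assumed to be measurable.

To describe the situation, let $\nu$ be a probability measure on a measurable space $X$, and let $k$ be a measurable kernel on $X$ with reproducing kernel Hilbert space (RKHS) $H$. If $\int k(x,x)\,d\nu<\infty$, the integral operator $T_k$ on $L_2(\nu)$ has summable eigenvalues $\mu_1\ge\mu_2\ge\dots$ and orthonormal eigenfunctions $e_i$. For independent $x_1,\dots,x_n\sim\nu$, let $K_n:=(k(x_i,x_l))_{i,l=1}^n$, and let $\hat\mu_1\ge\hat\mu_2\ge\dots$ be the eigenvalues of $K_n/n$. Two rules of thumb pervade learning theory. The first is that the two spectra agree, so that in particular

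$$\sum_i\min\{1,\hat\mu_i/\lambda\}\approx\sum_i\min\{1,\mu_i/\lambda\}.\tag{1}$$

The second is that the smallest squared error with which all $f$ with $\|f\|_H\le R$ can be learned from $n$ values with noise variance $\sigma^2$ is of the order

$$\inf_{j\ge0}\Big\{\frac{\sigma^2j}{n}+R^2\mu_{j+1}\Big\},\tag{2}$$

as it is in the white noise model [8]. Both rules can fail, because eigenfunctions may live on sets that the sample does not visit.

Steinwart and Scovel [20] settled the qualitative side of this problem. They showed that the Mercer series reproduces the Gram matrices almost surely if and only if it represents $k$ on the diagonal outside a $\nu$-zero set. They also characterized when the powers $[H]_\sim^\beta$ of $H$ are embedded into $L_\infty(\nu)$. Such embeddings have become a standard assumption for establishing rates of the form (2), see [9]. This raises the question of what replaces (1) and (2) for a given pair $(k,\nu)$ that satisfies no such assumption.

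Let us briefly recall what is known. Convergence of the spectrum was established in [11], bounds for sums of eigenvalues in [2, 18], and bounds with a relative error term in [3]. The relative bounds of [1, Theorem 1] depend on suprema of sums of squared eigenfunctions, and they yield $\hat\mu_j\ge c\mu_j$ if $n$ exceeds a corresponding multiple of $j\log j$. Very precise deterministic equivalents are available under concentration assumptions on the features [6, 15]. Matching learning rates are known under combinations of boundedness, eigenvalue decay, and embedding conditions [5, 9, 19]. For general designs, [17] characterizes the minimax risk for the squared loss by an optimization problem that still contains the expected inverse of a random matrix. We are not aware of two-sided versions of (1) or (2) in terms of Mercer spectra that hold for all kernels and measures.

Our answer is to replace the zero sets of [20] by sets of small measure. Let $\mu_i(A)$ denote the eigenvalues of $k$ with respect to the restriction of $\nu$ to $A$. Informally, the main results are as follows.

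- For every measurable kernel and all $n$ and $\lambda$, the expectation of the left-hand side of (1) lies between $\mathcal D/4$ and $\mathcal D$. For separable $H$,
$$\mathcal D=\inf_{N\subset X}\Big\{n\nu(N)+\sum_i\min\{1,\mu_i(X\setminus N)/\lambda\}\Big\}.$$
For nonseparable $H$, the defect of the Mercer series on the diagonal has to be added. A similar formula locates the $j$-th eigenvalue up to constant factors in the index and a factor of order $\log(en/j)$ in the value.
- For Gaussian noise and the squared error truncated at $\sigma^2$, the minimax risk over a ball of radius $R$ equals, up to universal constants,
$$\inf_{j\ge0,\ N\subset X}\Big\{\frac{\sigma^2j}{n}+\sigma^2\nu(N)+R^2\mu_{j+1}(X\setminus N)\Big\}.$$
This holds for every RKHS with measurable kernel and for every power $[H]^\beta_\sim$. An analogous formula gives the learning curve of Gaussian process regression for the same loss.
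- If $H$ is separable and $(\mu_i)$ is regularly varying of index less than $-1$, then $\hat\mu_j/\mu_j\to1$ in probability for all $1\ll j\ll n$ if and only if the functions $j^{-1}\sum_{i\le j}e_i^2$ are uniformly integrable.
- For separable $H$ and the truncated loss, least squares support vector machines (LS-SVMs) attain every rate $n^{-\gamma}$, $1/2<\gamma<1$, that is attainable on a ball of $H$, even by methods that know $\nu$.

We do not characterize the minimax risk for the untruncated squared loss. Remark 4.5 explains the difference.

The main difficulty lies in the lower bounds, where information about *all* deletions has to be turned into one certificate. For this we use self-consistent weights. For finite matrices, reweighting a few rows to reduce all leverage scores is due to Cohen et al. [7], and related self-consistent equations occur in the non-rigorous theory of learning curves [12]. For finite $X$, the limit $\lambda\to0$ of our first result is a statement about ranks that is known with the constant $1-1/e$, see [4]. The role of the deleted set in our second result resembles its role in the Maurey–Nikishin factorization theorem [13]. Our upper bounds on risks use the leave-one-out argument of [10, 16].

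The rest of this work is organized as follows. Section 2 introduces trimmed spectra and the weights. Section 3 treats Gram matrices, Sect. 4 minimax risks and learning curves, and Sect. 5 LS-SVMs. All proofs are in Sect. 6, and two cited inequalities are stated in the appendix.

## 2 Trimmed Mercer Spectra

Throughout, $\nu$ is a probability measure on $X$ and all subsets of $X$ are measurable. Unless stated otherwise, $k$ is an arbitrary measurable kernel on $X$ with RKHS $H$, and $\Phi(x):=k(\cdot,x)$. The letter $V$ denotes a finite-dimensional subspace of $H$. If $u_1,\dots,u_j$ is an orthonormal basis (ONB) of $V$, we write

$$k_V(x):=\operatorname{dist}(\Phi(x),V)^2=k(x,x)-\sum_{i=1}^ju_i^2(x).$$

Sequences of eigenvalues are decreasing and extended by zeros. Functions of operators, such as $\max(C,\lambda)$, are defined by the spectral calculus.

**Definition 2.1 (Trimmed spectra)** For $A\subset X$ and integers $j\ge0$, we define, with values in $[0,\infty]$,

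$$\mu_{j+1}(A):=\inf_{\dim V\le j}\ \sup_{f\perp V,\ \|f\|_H\le1}\int_Af^2\,d\nu,\qquad r_j(A):=\inf_{\dim V\le j}\int_Ak_V\,d\nu.$$

For $t,\lambda>0$, the *trimmed dimension* is

$$\mathcal D(t,\lambda):=\inf_{j\ge0,\ N\subset X}\big\{j+t\,\nu(N)+\lambda^{-1}r_j(X\setminus N)\big\}.$$

If $\int_Ak(x,x)\,d\nu<\infty$, the min-max principle shows that the $\mu_i(A)$ are the eigenvalues of $T_k$ on $L_2(\nu|_A)$. Ky Fan's maximum principle then gives

$$r_j(A)=\sum_{i>j}\mu_i(A)+\int_A\big(k(x,x)-k_{\nu|_A}(x,x)\big)\,d\nu(x),\tag{3}$$

where $k_{\nu|_A}$ is the sum of the Mercer series with respect to $\nu|_A$. The last integral vanishes for separable $H$, see [20, Corollary 3.2]. We always have $\mathcal D(t,\lambda)\le t$. If $k(x,x)\le t\lambda$ for all $x$, then $N=\emptyset$ is optimal. Trimming thus matters for unbounded kernels and for small $\lambda$.

Let us now introduce the weights. For a measurable $w:X\to[0,1]$ with $\int w\|\Phi\|^2d\nu<\infty$, we define an operator $C_w$ on $H$ by

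$$\langle C_wf,g\rangle:=\int w\,\langle f,\Phi\rangle\langle g,\Phi\rangle\,d\nu.$$

It is positive, and it is nuclear by Bessel's inequality.

**Lemma 2.2 (Self-consistent weights)** *Let $H$ be a Hilbert space and $\Phi:X\to H$ be a map such that $\|\Phi\|$ and all $\langle f,\Phi\rangle$ are measurable. Let $\Phi$ be bounded on $X_0\subset X$, and put $\mathcal C:=\{C:0\le C\le C_{\mathbf 1_{X_0}}\}$. Let $Q$ be a norm continuous map on $\mathcal C$ whose values are positive operators, each of which is a multiple of the identity plus an operator of finite rank. Then for all $t>0$ there is a measurable $w:X\to[0,1]$ such that, with $t/0:=\infty$,*

$$w(x)=\mathbf 1_{X_0}(x)\min\Big\{1,\frac{t}{\langle\Phi(x),Q(C_w)\Phi(x)\rangle}\Big\},\qquad x\in X.\tag{4}$$

The next result shows that, at each fixed scale, an embedding into $L_\infty$ can be enforced by lowering the measure on a set of controlled size.

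**Proposition 2.3 (Embedding outside a small set)** *Let $t,\lambda>0$, let $k(x,x)$ be bounded on $X_0$, and let $w$ solve (4) for $Q(C):=\max(C,\lambda)^{-1}$. Let $V$ be spanned by the eigenvectors of $C_w$ whose eigenvalues exceed $\lambda$, and put*

$$d:=\dim V+\lambda^{-1}\int wk_V\,d\nu,\qquad B:=X_0\cap\{w<1\}.$$

*Then the following statements are true:*

(i) $w(x)f^2(x)\le t\big(\int wf^2\,d\nu+\lambda\|f\|_H^2\big)$ *for all $f\in H$ and $x\in X$.*

(ii) $t\,\nu(B)\le d$.

(iii) $\mathcal D(s,\lambda)\le(1+s/t)\,d+s\,\nu(X\setminus X_0)$ *for all $s>0$.*

## 3 Gram Matrices on General Domains

In this section, we describe the spectrum of $K_n$. We begin with the effective dimension

$$\widehat{\mathcal D}_n(\lambda):=\sum_i\min\{1,\hat\mu_i/\lambda\}.$$

The degrees of freedom $\operatorname{tr}K_n(K_n+n\lambda)^{-1}$ of an LS-SVM lie between $\widehat{\mathcal D}_n(\lambda)/2$ and $\widehat{\mathcal D}_n(\lambda)$.

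**Theorem 3.1 (Effective dimension of Gram matrices)** *Let $\nu$ be a probability measure and $k$ be a measurable kernel on $X$. For all $n\ge1$ and $\lambda>0$, the expectation $m:=\mathbb E\,\widehat{\mathcal D}_n(\lambda)$ satisfies*

$$\tfrac14\,\mathcal D(n,\lambda)\le m\le\mathcal D(n,\lambda),\tag{5}$$

$$m\ge(1-2\varepsilon)\,\mathcal D(\varepsilon^3n,\lambda),\qquad0<\varepsilon<1.\tag{6}$$

*Moreover, for $s>0$, each of the events $\widehat{\mathcal D}_n(\lambda)\ge m+s$ and $\widehat{\mathcal D}_n(\lambda)\le m-s$ has probability at most $\exp(-s^2/(6m+6s))$.*

For the kernel $\mathbf 1_{\{x=x'\}}$ on $[0,1]$ from [20, Example 3.9], all Mercer eigenvalues vanish, while $\widehat{\mathcal D}_n(\lambda)=\mathcal D(n,\lambda)=\min\{n,1/\lambda\}$ almost surely. The diagonal defect in (3) is therefore needed.

For bounded $k$, $X_0=X$, and $t=n$, the proof also shows that the number $d$ of Proposition 2.3 satisfies $d/2\le\mathcal D(n,\lambda)\le2d$. Hence any solution of (4) evaluates the infimum over all sets within a factor of 2.

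Theorem 3.1 yields relative bounds for the reconstruction error of kernel PCA. We write $r_j[\delta]:=\inf_{\nu(N)\le\delta}r_j(X\setminus N)$.

**Corollary 3.2 (Tails of the spectrum)** *For every measurable kernel and all $n,j\ge1$, each of the inequalities*

$$\sum_{i>4j}\hat\mu_i\le4\,r_j[j/n],\qquad\sum_{i>j}\hat\mu_i\ge\tfrac1{12}\,r_{12j}[12j/n]$$

*holds with probability at least $1-e^{-j/24}$.*

To treat single eigenvalues, put $\widehat{\mathcal M}_n(\lambda):=\#\{i:\hat\mu_i>\lambda\}$. Let $\mathcal M(n,\lambda)$ be the infimum of $\dim V+n\nu(N)$ over all pairs $(V,N)$ such that

$$\int_{X\setminus N}f^2\,d\nu\le\lambda\|f\|_H^2\quad\text{and}\quad\sup_{x\notin N}f^2(x)\le n\lambda\|f\|_H^2\qquad\text{for all }f\perp V.\tag{7}$$

**Theorem 3.3 (Counting eigenvalues)** *For every measurable kernel, all $n\ge1$, and all $\lambda,s>0$, we have*

$$\tfrac1{10}\,\mathcal M(n,2\lambda)\le\mathbb E\,\widehat{\mathcal M}_n(\lambda)\le\mathcal M(n,\lambda/s)+20\,ne^{-s}.$$

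For the $j$-th eigenvalue one takes $s$ of order $\log(en/j)$, which is a constant in the bulk of the spectrum. Some loss of this kind is unavoidable. Indeed, for the uniform distribution on $n$ points and $k=\mathbf 1_{\{x=x'\}}$, we have $\mathcal M(n,1/n)=0$, while $n\hat\mu_1$ is the maximal load of $n$ balls in $n$ bins and thus of order $\log n/\log\log n$.

Our last goal in this section is to decide when no trimming is needed.

**Theorem 3.4 (When the Mercer spectrum is correct)** *Let $H$ be separable and $\int k(x,x)\,d\nu<\infty$. Assume that all $\mu_i$ are positive and that, for some $p\in(0,1)$ and all $s>0$, we have $\mu_{\lceil si\rceil}/\mu_i\to s^{-1/p}$. Then the following statements are equivalent:*

(i) *The functions $\chi_j:=j^{-1}\sum_{i\le j}e_i^2$, $j\ge1$, are uniformly $\nu$-integrable.*

(ii) *For all sequences $j_n\to\infty$ with $j_n/n\to0$, we have $\hat\mu_{j_n}/\mu_{j_n}\to1$ in probability.*

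If $\mu_i\ge ci^{-1/p}$, the inequality $\|f\|_{L_\infty(\nu)}\le C\|f\|_H^p\|f\|_{L_2(\nu)}^{1-p}$ studied in [20, Theorem 5.3] implies that the $\chi_j$ are uniformly bounded. Theorem 3.4 identifies uniform integrability as the exact substitute for this condition, and it does not lose a logarithm in the range of indices.

## 4 Minimax Risks and Learning Curves

In this section, we determine what can be learned from the observations

$$y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n,\tag{8}$$

where $\sigma>0$ and the $\xi_i$ are standard normal and independent of each other and of the $x_i$. An estimator is a measurable function $\hat f(x_0)$ of the data and of an independent test point $x_0\sim\nu$. We use the loss

$$L_\sigma(a,b):=\min\{\sigma^2,(a-b)^2\}.$$

This loss is intrinsic to the model. Indeed, the squared Hellinger distance between the laws of $(x_1,y_1)$ under $f$ and $g$ is $\int(1-e^{-(f-g)^2/(8\sigma^2)})\,d\nu$, which lies between $1/9$ and $1$ times $\sigma^{-2}\int L_\sigma(f,g)\,d\nu$.

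The powers $[H]^\beta_\sim$ need not be RKHSs, so we state the next theorem in a larger setting. Let $L_0(\nu)$ be the space of $\nu$-equivalence classes of measurable functions, equipped with convergence in measure. The definition of $\mu_{j+1}(A)$ makes sense for every Hilbert space with a continuous linear map into $L_0(\nu)$. This includes all RKHSs with measurable kernels and all powers $[H]^\beta_\sim$.

**Theorem 4.1 (Minimax risk)** *Let $\nu$ be a probability measure and $H$ be a Hilbert space with a continuous linear map into $L_0(\nu)$. For $n\ge1$ and $R,\sigma>0$, define*

$$\mathcal R_n:=\inf_{\hat f}\sup_{\|f\|_H\le R}\mathbb E\,L_\sigma\big(\hat f(x_0),f(x_0)\big),$$

$$\Psi_n:=\inf_{j\ge0,\ N\subset X}\Big\{\frac{\sigma^2j}n+\sigma^2\nu(N)+R^2\mu_{j+1}(X\setminus N)\Big\}.$$

*Then we have*

$$\tfrac1{750}\,\Psi_n\le\mathcal R_n\le4\,\Psi_n.$$

The estimators in this theorem may depend on $\nu$, $R$, and $\sigma$. The one used for the upper bound discards the observations in $N$ and performs least squares, with an arbitrarily small ridge, in a space of dimension $j$. The lower bound says that no method improves on this by more than a constant factor. A method that does not know $\nu$ is discussed in Sect. 5.

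Let us now consider the average case. Here we assume that, given $x_0,\dots,x_n$, the vector $(f(x_i))_{i=0}^n$ in (8) is centered Gaussian with covariances $k(x_i,x_l)$ and independent of the noise. Let $\mathcal B_n$ be the smallest possible value of $\mathbb E\,L_\sigma(\hat f(x_0),f(x_0))$.

**Theorem 4.2 (Learning curves of Gaussian processes)** *For every measurable kernel, all $n\ge1$, and all $\sigma>0$, we have $\Theta_n/32\le\mathcal B_n\le2\,\Theta_n$, where*

$$\Theta_n:=\inf_{j\ge0,\ N\subset X}\Big\{\frac{\sigma^2j}n+\sigma^2\nu(N)+r_j(X\setminus N)\Big\}.$$

*Moreover, $\mathbb E\log\det(I+\sigma^{-2}K_n)$ lies between $1/8$ and $1$ times $\int_{\sigma^2/n}^\infty\mathcal D(n,\lambda)\,\lambda^{-1}d\lambda$, where both quantities may be infinite.*

The following examples show that trimming changes exponents. In both we take $R=\sigma=1$.

*Example 4.3 (Powers of a bounded kernel)* Let $X=\mathbb N$, $k=\mathbf 1_{\{x=x'\}}$, and $\nu(\{i\})=ci^{-1/p}$ with $0<p<1$. For the space $[H]_\sim^\beta$, $\beta>0$, the eigenvalues on $A$ are the numbers $\nu(\{i\})^\beta$, $i\in A$. Among the first $2j+2$ integers, either $j+1$ lie in $N$ or $j+1$ lie outside $N$. Comparing with $N=\{i>j\}$ and $N=\emptyset$, we find

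$$\mathcal R_n\asymp\inf_j\Big\{\frac jn+\min\big\{(j+1)^{1-1/p},(j+1)^{-\beta/p}\big\}\Big\}\asymp n^{-\max\{1-p,\ \beta/(\beta+p)\}}.$$

Thus (2) gives the wrong exponent for $\beta<1-p$.

*Example 4.4 (A kernel without a bounded integral operator)* Let $k(x,x')=\min\{x,x'\}$ on $[0,\infty)$, so that $\|f\|_H^2=\int_0^\infty f'(x)^2\,dx$. Let $\nu$ have the density $ax^{-a-1}$ on $[1,\infty)$, where $0<a<1$. For small $\delta>0$ and all $j\ge1$, we claim that

$$\inf_{\nu(N)\le\delta}\mu_j(X\setminus N)\asymp\delta^{1-1/a}j^{-2},$$

with constants depending only on $a$. Put $T:=\delta^{-1/a}$.

For the upper bound, take $N=(T,\infty)$ and $t_i:=T(i/j)^{2/(1-a)}$. If $f$ vanishes at $t_1,\dots,t_{j-1}$, then $f^2(x)\le(x-t_{i-1})\int_{t_{i-1}}^{t_i}(f')^2$ on $[t_{i-1},t_i]$. Moreover, $\int_{t_{i-1}}^{t_i}(x-t_{i-1})\,d\nu\le CT^{1-a}j^{-2}$.

For the lower bound, note that for a small $c=c(a)$, every admissible $N$ covers at most one eighth of $[cT,2cT]$. Split this interval into $2j$ equal parts. At least $j$ of them are covered to at most one quarter, and the hat functions on these parts give the claim.

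Consequently, $\mathcal R_n\asymp n^{-2a/(2a+1)}$ and $\mathcal B_n\asymp n^{-a/(a+1)}$, although $H$ is not even embedded into $L_2(\nu)$.

*Remark 4.5* The lower bound of Theorem 4.1 holds a fortiori for the untruncated squared loss. The upper bound holds for that loss on the functions with $|f|\le\sigma/2$, if the predictions are clipped. In general, however, the two risks differ. If $\nu(A)=q$ and $k=q^{-1}\mathbf 1_{A\times A}$, then $\Psi_n\le\sigma^2q$, whereas the untruncated minimax risk is at least $R^2(1-q)^n$. The latter also measures extrapolation to sets that the sample misses.

## 5 An Application to SVMs

In this section, we show that LS-SVMs profit from the best trimming without knowing it. Recall that the LS-SVM solution $f_{n,\lambda}$ minimizes $\lambda\|g\|_H^2+n^{-1}\sum_i(y_i-g(x_i))^2$ over $g\in H$. The leave-one-out argument gives the following bound.

**Proposition 5.1** *Let $k$ be a measurable kernel and $f:X\to\mathbb R$ be measurable. Let the pairs $(x_i,y_i)$ be i.i.d., where $x_i\sim\nu$ and, given $x_i$, the variable $y_i-f(x_i)$ has mean zero and variance at most $\sigma^2$. Then, for all $n\ge1$ and $\lambda>0$,*

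$$\mathbb E\,L_\sigma\big(f_{n,\lambda}(x_0),f(x_0)\big)\le\frac{2\sigma^2\mathcal D(n,\lambda)}n+4\inf_{g\in H}\Big\{\int(f-g)^2d\nu+\lambda\|g\|_H^2\Big\}.$$

Together with the lower bound of Theorem 4.1, this leads to an optimality result that makes no assumption on eigenvalues or eigenfunctions.

**Theorem 5.2 (Optimality for every marginal distribution)** *Let $\nu$ be a probability measure and $k$ be a measurable, possibly unbounded, kernel with separable RKHS. Fix $R,\sigma>0$ and $\gamma\in(1/2,1)$. In the model (8), the following statements are equivalent:*

(i) $\mathcal R_n=O(n^{-\gamma})$.

(ii) $\mathcal D(n,n^{-\gamma})=O(n^{1-\gamma})$.

(iii) *For $\lambda_n:=n^{-\gamma}$, we have $\sup_{\|f\|_H\le R}\mathbb E\,L_\sigma(f_{n,\lambda_n}(x_0),f(x_0))=O(n^{-\gamma})$.*

## 6 Proofs

The proofs for Sects. 2 to 5 are given in separate subsections.

### 6.1 Proofs Related to Trimmed Spectra

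*Proof of Lemma 2.2* Put $C_0:=C_{\mathbf 1_{X_0}}$ and $L:=\sup_{X_0}\|\Phi\|^2$. The set $\mathcal C$ is convex and norm closed. For $C\in\mathcal C$ and an orthogonal projection $\Pi$, we have

$$\|C-\Pi C\Pi\|\le2\|C\|^{1/2}\|C^{1/2}(I-\Pi)\|\le2\|C_0\|^{1/2}\|(I-\Pi)C_0(I-\Pi)\|^{1/2}.$$

Since $C_0$ is compact, the right-hand side can be made arbitrarily small with $\Pi$ of finite rank. Hence $\mathcal C$ is norm compact.

For $C\in\mathcal C$, let $w_C$ be the right-hand side of (4) with $Q(C)$ in place of $Q(C_w)$. It is measurable because of the form of $Q(C)$. The function $u\mapsto\min\{1,t/u\}$ has Lipschitz constant $1/t$, and thus

$$\|C_{w_C}-C_{w_{C'}}\|\le L\|w_C-w_{C'}\|_\infty\le L^2t^{-1}\|Q(C)-Q(C')\|.$$

Consequently, $C\mapsto C_{w_C}$ maps $\mathcal C$ continuously into itself. By Schauder's theorem it has a fixed point $C$, and $w:=w_C$ solves (4). □

*Proof of Proposition 2.3* Every $C\in\mathcal C$ is compact, so $Q(C)-\lambda^{-1}I$ has finite rank and Lemma 2.2 applies. Put $G:=\max(C_w,\lambda)^{-1}$ and $g(x):=\langle\Phi(x),G\Phi(x)\rangle$. If $(u_i)$ is an ONB of $V$ with $C_wu_i=\gamma_iu_i$, then $g=\lambda^{-1}k_V+\sum_i\gamma_i^{-1}u_i^2$. Together with (4), this gives

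$$\int wg\,d\nu=d,\qquad wg\le t\ \text{ on }X,\qquad wg=t\ \text{ on }B.\tag{9}$$

Assertion (ii) follows. Assertion (i) follows from $f^2(x)\le g(x)\langle G^{-1}f,f\rangle$ and $G^{-1}\le C_w+\lambda$. For (iii), we use $V$ and $N:=\{w<1\}=B\cup(X\setminus X_0)$ in the definition of $\mathcal D(s,\lambda)$ and apply (ii). □

### 6.2 Proofs Related to Gram Matrices

We need the following variational formula.

**Lemma 6.1** *Let $a_1,\dots,a_n$ be vectors in a Hilbert space and $S:=\sum_ia_i\otimes a_i$. Then*

$$\operatorname{tr}\min(1,S)=\min_V\Big\{\dim V+\sum_i\min\{1,\operatorname{dist}(a_i,V)^2\}\Big\},$$

*and the minimum is attained at the span of the eigenvectors of $S$ whose eigenvalues exceed 1.*

*Proof* Without the inner minimum, this is Ky Fan's principle. The inner minimum does not lower the optimal value, since every $a_i$ with $\operatorname{dist}(a_i,V)>1$ can be added to $V$ at a cost of at most 1. □

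*Proof of Theorem 3.1* We apply Lemma 6.1 to $a_i:=\Phi(x_i)/\sqrt{n\lambda}$. For all $V$ and $N$, it gives

$$\widehat{\mathcal D}_n(\lambda)\le\dim V+\#\{i:x_i\in N\}+\frac1{n\lambda}\sum_{x_i\notin N}k_V(x_i).$$

Taking expectations proves the upper bound in (5).

For the lower bounds, fix $\eta\in(0,1]$ and $L>0$. We use Proposition 2.3 with $t:=\eta n$ and $X_0:=\{x:k(x,x)\le L\}$, and we keep the notation of its proof. Define

$$z(x):=\sqrt{w(x)/n}\;G^{1/2}\Phi(x),\qquad Z:=\sum_{i=1}^nz(x_i)\otimes z(x_i),\qquad P:=C_wG.$$

Since $G-\lambda^{-1}I$ has finite rank, $\langle z(x),z(x')\rangle$ is jointly measurable, even if $H$ is not separable. By (9) and the definition of $C_w$,

$$\|z\|^2\le\eta,\qquad n\int\|z\|^2d\nu=d,\qquad n\int\langle z,f\rangle^2d\nu=\langle Pf,f\rangle\quad(f\in H).\tag{10}$$

We have $0\le P\le I$, and Bessel's inequality gives $\operatorname{tr}P\le d$. Moreover, $w\le1$ and $\|G\|\le1/\lambda$ imply that

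$$\text{the $i$-th eigenvalue of $Z$ is at most }\hat\mu_i/\lambda.\tag{11}$$

Expanding $P$ in its eigenvectors and using (10), we obtain $\mathbb E\operatorname{tr}(PZ)=n\int\langle Pz,z\rangle\,d\nu=\operatorname{tr}P^2$. Therefore

$$\mathbb E\operatorname{tr}Z=d,\qquad\mathbb E\operatorname{tr}Z^2=n\int\|z\|^4d\nu+(n-1)\int\langle Pz,z\rangle\,d\nu\le\eta d+\operatorname{tr}P^2,$$

and hence $\mathbb E\|Z-P\|_{\rm HS}^2\le\eta d$. By (11), the variable $Y:=\operatorname{tr}\min(1,Z)$ satisfies $Y\le\widehat{\mathcal D}_n(\lambda)$.

Let us first take $\eta=1$. From $\min\{1,s\}\ge s-s^2/4$ we get $m\ge\mathbb EY\ge d-2d/4=d/2$. Proposition 2.3(iii) then gives $\mathcal D(n,\lambda)\le4m+n\nu(X\setminus X_0)$. Letting $L\to\infty$ proves (5).

Let us now take $\eta=\varepsilon^2$. Let $\Pi$ project onto the eigenvectors of $Z$ whose eigenvalues exceed 1. Its rank is at most $Y$, and thus

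$$\operatorname{tr}Z-Y=\operatorname{tr}\Pi(Z-I)\le\operatorname{tr}\Pi(Z-P)\le\sqrt Y\,\|Z-P\|_{\rm HS}.$$

Since $\mathbb EY\le d$, the Cauchy–Schwarz inequality yields $d-\mathbb EY\le\varepsilon d$, that is, $m\ge(1-\varepsilon)d$. Proposition 2.3(iii) gives $\mathcal D(\varepsilon^3n,\lambda)\le(1+\varepsilon)d+n\nu(X\setminus X_0)$. Letting $L\to\infty$ and using $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$ proves (6).

It remains to show the concentration. With $a_i$ as above, put $S:=\sum_la_l\otimes a_l$ and $S_i:=S-a_i\otimes a_i$. Let $F:=\operatorname{tr}\min(1,S)=\widehat{\mathcal D}_n(\lambda)$ and $F_i:=\operatorname{tr}\min(1,S_i)$. Let $V_i$ be the optimal space of Lemma 6.1 for $S_i$. The projection onto $V_i^\perp$ is at most $2(S_i+I)^{-1}$. With $b_i:=\langle a_i,(S_i+I)^{-1}a_i\rangle$, Lemma 6.1 and the Sherman–Morrison formula give

$$0\le F-F_i\le\min\{1,2b_i\}\le\frac{3b_i}{1+b_i}=3\langle a_i,(S+I)^{-1}a_i\rangle.$$

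Hence $\sum_i(F-F_i)\le3\operatorname{tr}S(S+I)^{-1}\le3F$, and Theorem A.1 applies with $a=3$. □

*Proof of Corollary 3.2* We write $\hat r_l:=\sum_{i>l}\hat\mu_i$, so that $\widehat{\mathcal D}_n(\lambda)=\min_l(l+\hat r_l/\lambda)$.

If $\lambda>r_j[j/n]/j$, then $m\le\mathcal D(n,\lambda)\le3j$. Theorem 3.1 with $s=j$ shows that $\widehat{\mathcal D}_n(\lambda)\le4j$, and hence $\hat r_{4j}\le4j\lambda$, with probability at least $1-e^{-j/24}$. The first assertion follows by letting $\lambda$ decrease to $r_j[j/n]/j$.

For the second, we may assume that $\lambda:=r_{12j}[12j/n]/(12j)$ is positive. For each competitor in the definition of $\mathcal D(n,\lambda)$, one of the three summands is at least $12j$. Hence $m\ge3j$. Theorem 3.1 with $s=m/3$ gives $j+\hat r_j/\lambda\ge\widehat{\mathcal D}_n(\lambda)\ge2j$ with probability at least $1-e^{-m/72}\ge1-e^{-j/24}$. □

*Proof of Theorem 3.3* For the lower bound, we show $\mathcal M(n,\lambda)\le10\,\mathbb E\widehat{\mathcal M}_n(\lambda/2)$. We use the objects from the proof of Theorem 3.1 with $\eta=1$. The pair $(V,\{w<1\})$ satisfies (7), because $C_w\le\lambda$ on $V^\perp$ and $k_V\le\lambda g\le n\lambda$ on $\{w=1\}$. Hence

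$$\mathcal M(n,\lambda)\le\dim V+n\nu(B)+n\nu(X\setminus X_0).\tag{12}$$

Let $W$ be a random positive semidefinite matrix, possibly of random size. Suppose that its expected size and expected trace both equal $q$, and that $\mathbb E\operatorname{tr}W^2\le2q$. Since $\mathbf 1_{\{u>1/2\}}\ge1-\frac4{25}(u-3)^2$, the expected number of eigenvalues of $W$ above $1/2$ is at least $q/5$.

This observation applies to two matrices. The first is the compression of $Z$ to $V$, with $q=\dim V$. Here we use (10) and the fact that $P$ is the identity on $V$. The second is the Gram matrix of those $z(x_i)$ with $x_i\in B$, with $q=n\nu(B)$. Its diagonal entries equal 1 by (9), and the expected sum of its squared off-diagonal entries is at most $n\int_B\langle Pz,z\rangle\,d\nu\le q$.

The eigenvalues of both matrices are dominated by those of $Z$. By (11), each of the first two terms on the right-hand side of (12) is thus at most $5\,\mathbb E\widehat{\mathcal M}_n(\lambda/2)$. Letting $L\to\infty$ gives the lower bound.

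For the upper bound, we show $\mathbb E\widehat{\mathcal M}_n(s\lambda)\le\mathcal M(n,\lambda)+20ne^{-s}$. We may assume $s\ge2$, since otherwise $20ne^{-s}\ge n$. Let $(V,N)$ satisfy (7), let $\Pi$ project onto $V^\perp$, and let $h$ be the kernel with feature map $(n\lambda)^{-1/2}\mathbf 1_{X\setminus N}\Pi\Phi$. If $W$ is the Gram matrix of $h$, interlacing gives

$$\widehat{\mathcal M}_n(s\lambda)\le\dim V+\#\{i:x_i\in N\}+\#\{\text{eigenvalues of $W$ above }s\}.$$

By (7), we have $h(x,x)\le1$, and the eigenvalues $\gamma_i$ of $T_h$ satisfy $n\gamma_i\le1$ and $\sum_i\gamma_i\le1$. By [20, (22) and Corollary 3.2], the Mercer series $h_\nu$ equals $h$ almost everywhere on $X\times X$ and is at most $h$ on the diagonal. Its Gram matrix $W'$ therefore satisfies $W\le W'+I$ almost surely.

We apply Theorem A.2 to the rank one matrices formed from the first $l$ Mercer features of $h$, and let $l\to\infty$. This yields

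$$\mathbb E\operatorname{tr}(e^{W'}-I)\le\sum_i\big(e^{(e-1)n\gamma_i}-1\big)\le(e^{e-1}-1)\,n.$$

The expected number of eigenvalues of $W$ above $s$ is thus at most $(e^{e-1}-1)n/(e^{s-1}-1)\le20ne^{-s}$. □

*Proof of Theorem 3.4* Put $a_i:=\min\{1,\mu_i/\lambda\}$ and $F(\lambda):=\sum_ia_i$. Regular variation and Karamata's theorem give, for fixed $u>0$ and $j\to\infty$,

$$j^{-1}\#\{i:\mu_i>u\mu_j\}\to u^{-p},\qquad j^{-1}F(u\mu_j)\to\frac{u^{-p}}{1-p}.\tag{13}$$

(i) ⇒ (ii) Let $\omega(\delta):=\sup_j\sup_{\nu(N)\le\delta}\int_N\chi_j\,d\nu$, so that $\omega(\delta)\to0$ for $\delta\to0$. Put $G:=\max(C_{\mathbf 1_X},\lambda)^{-1}$ and $A:=X\setminus N$. The $i$-th eigenvalue of $G^{1/2}C_{\mathbf 1_A}G^{1/2}$ is at most $\min\{1,\mu_i(A)/\lambda\}$. Its trace equals

$$\int_A\sum_ia_ie_i^2\,d\nu=\sum_j(a_j-a_{j+1})\,j\int_A\chi_j\,d\nu\ge\big(1-\omega(\nu(N))\big)F(\lambda).$$

By (3), we conclude that

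$$\min\{t\delta,(1-\omega(\delta))F(\lambda)\}\le\mathcal D(t,\lambda)\le F(\lambda),\qquad t,\delta>0.$$

Now let $j=j_n$ be as in (ii) and $\lambda=u\mu_j$. Then $F(\lambda)\to\infty$ and $F(\lambda)=o(n)$. Thus (5), (6), and the concentration in Theorem 3.1 give $\widehat{\mathcal D}_n(\lambda)/F(\lambda)\to1$ in probability. By (13), this means that

$$\frac1j\int_0^u\widehat{\mathcal M}_n(s\mu_j)\,ds=\frac uj\,\widehat{\mathcal D}_n(u\mu_j)\to\int_0^us^{-p}\,ds$$

in probability for all $u>0$. The integrand on the left is decreasing. For $u>1$, averaging over $[1,u]$ shows that $\widehat{\mathcal M}_n(u\mu_j)<j$ with probability tending to 1. For $u<1$, averaging over $[u,1]$ shows that $\widehat{\mathcal M}_n(u\mu_j)>j$ with probability tending to 1. This proves (ii).

(ii) ⇒ (i) Let $j=j_n$ be as in (ii). We have

$$j^{-1}\widehat{\mathcal D}_n(u\mu_j)=\int_0^\infty\min\{1,\hat\mu_{\lceil sj\rceil}/(u\mu_j)\}\,ds.$$

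Applying (ii) to the sequences $\lceil sj_n\rceil$ and using Fatou's lemma, we obtain

$$\liminf_{n\to\infty}j^{-1}\,\mathbb E\widehat{\mathcal D}_n(u\mu_j)\ge\frac{u^{-p}}{1-p}.\tag{14}$$

Suppose that (i) fails. Then there are $c>0$, indices $J_l\to\infty$, and sets $N_l$ with $\delta_l:=\nu(N_l)\to0$ and $\int_{N_l}\chi_{J_l}\,d\nu\ge c$. Put $n_l:=\lceil J_l/\sqrt{\delta_l}\rceil$. After passing to a subsequence, $(n_l)$ is strictly increasing, and $j_n:=J_l$ for $n_l\le n<n_{l+1}$ defines a sequence as in (ii).

Fix $u$ with $u^{-p}<c/2$, put $\lambda:=u\mu_{J_l}$, and let $V$ be spanned by the $e_i$ with $\mu_i>\lambda$. For large $l$, (13) gives $\dim V\le cJ_l/2$. Since $H$ is separable, $k_V=\sum_{i>\dim V}\mu_ie_i^2$ almost everywhere. Therefore

$$\mathcal D(n_l,\lambda)\le n_l\delta_l+F(\lambda)-\frac1\lambda\sum_{\dim V<i\le J_l}\mu_i\int_{N_l}e_i^2\,d\nu\le o(J_l)+F(\lambda)-\frac{cJ_l}{2u}.$$

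In view of (5) and (13), this contradicts (14). □

### 6.3 Proofs Related to Minimax Risks and Learning Curves

We first reduce the lower bound to finite dimensions. For a subspace $E\subset H$, we write $\mu^E_{j+1}(A)$ for the quantity of Definition 2.1 with $E$ in place of $H$.

**Lemma 6.2** *Let $H$ be as in Theorem 4.1, and let $j\ge0$ and $\varepsilon,\delta>0$. Assume that for every finite-dimensional $E\subset H$ there is a set $N_E$ with $\nu(N_E)\le\delta$ and $\mu_{j+1}^E(X\setminus N_E)<\varepsilon$. Then there is a set $N$ with $\nu(N)\le2\delta$ and $\mu_{j+1}(X\setminus N)\le2\varepsilon$.*

*Proof* For each $E$, choose orthogonal vectors $u_1^E,\dots,u_j^E\in E$ of norm 0 or 1 such that $\int_{X\setminus N_E}f^2d\nu\le\varepsilon\|f\|_H^2$ for all $f\in E$ orthogonal to them. The spaces $E$ are directed by inclusion. Along a subnet, $u_i^E\to u_i$ weakly in $H$ and $\mathbf 1_{X\setminus N_E}\to w$ weakly in $L_2(\nu)$. Then $0\le w\le1$ and $\int(1-w)\,d\nu\le\delta$.

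Let $f\perp u_1,\dots,u_j$. Eventually $f\in E$, and $f_E:=f-\sum_i\langle f,u_i^E\rangle u_i^E$ converges to $f$ in norm and hence in measure. For $L>0$, it follows that $\min\{f_E^2,L\}\to\min\{f^2,L\}$ in $L_1(\nu)$. Consequently,

$$\int w\min\{f^2,L\}\,d\nu=\lim_E\int_{X\setminus N_E}\min\{f_E^2,L\}\,d\nu\le\varep\|f\|_H^2.$$

Letting $L\to\infty$, we see that $N:=\{w<1/2\}$ has the required properties. □

We will also use that a standard normal $\xi$ satisfies $\mathbb E\min\{1,\xi^2\}=1-\sqrt{2/(\pi e)}>1/2$.

*Proof of Theorem 4.1* For the upper bound, fix $N$ and put $A:=X\setminus N$. Fix a space $V$ of dimension $j$ and measurable representatives $u_1,\dots,u_j$ of an ONB of $V$. The kernel $\sum_i(\mathbf 1_Au_i)\otimes(\mathbf 1_Au_i)$ has trimmed dimension at most $j$.

We apply Proposition 5.1, whose proof is independent of this subsection, to this kernel and the labels $\mathbf 1_A(x_i)y_i$. We take $g:=\mathbf 1_Af_V$, where $f_V$ is the projection of $f$ onto $V$. For $\|f\|_H\le R$, the risk of the resulting estimator is at most

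$$\sigma^2\nu(N)+\frac{2\sigma^2j}n+4R^2\sup_{u\perp V,\ \|u\|_H\le1}\int_Au^2d\nu+4\lambda R^2.$$

Letting $\lambda\to0$ and optimizing over $V$ and $N$ gives $\mathcal R_n\le4\Psi_n$.

For the lower bound, we rescale the labels and the norm so that $\sigma=R=1$. We may assume $\Psi_n>0$, and we put

$$\varepsilon:=\Psi_n/4,\qquad q:=n\varepsilon,\qquad j:=\lfloor q\rfloor.$$

*Step 1: A finite-dimensional subproblem.* There is a finite-dimensional $E\subset H$ such that

$$\mu^E_{j+1}(X\setminus N)\ge\varepsilon\qquad\text{whenever }\nu(N)\le\varepsilon/4.\tag{15}$$

Otherwise, Lemma 6.2 would give $\Psi_n\le\varepsilon+\varepsilon/2+2\varepsilon<\Psi_n$. By choosing representatives of an ONB of $E$, we obtain a measurable $\Phi:X\to E$ with $f=\langle f,\Phi\rangle$ almost everywhere for each $f\in E$. We fix a set $X_0$ with $\nu(X\setminus X_0)\le\varepsilon/8$ on which $\Phi$ is bounded.

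*Step 2: The weights.* Let $\vartheta:[0,\infty)\to[0,1]$ be continuous, equal to 0 on $[0,\varepsilon/2]$, and equal to 1 on $[\varepsilon,\infty)$. For positive operators $C$ on $E$, define

$$P(C):=\frac{q}{\max\{q,\operatorname{tr}\vartheta(C)\}}\,\vartheta(C),\qquad Q(C):=P(C)\max(C,\varepsilon/2)^{-1}.$$

These maps are continuous, and $Q(C)C=P(C)$. Let $w$ solve (4) with $t=8n$, and write $P:=P(C_w)$, $Q:=Q(C_w)$, and $N:=\{w<1\}$. Then

$$8n\,\nu(N\cap X_0)\le\int w\langle\Phi,Q\Phi\rangle\,d\nu=\operatorname{tr}P\le q,$$

and hence $\nu(N)\le\varepsilon/4$. Since $C_w\ge C_{\mathbf 1_{X\setminus N}}$, (15) shows that $C_w$ has at least $j+1>q$ eigenvalues in $[\varepsilon,\infty)$. We conclude that

$$0\le P\le I,\qquad\operatorname{tr}P=q,\qquad\operatorname{tr}Q\le2q/\varepsilon=2n.$$

*Step 3: A Gaussian prior.* Let $\theta$ be standard Gaussian in $E$, and put

$$f:=(16n)^{-1/2}Q^{1/2}\theta,\qquad\psi:=(16n)^{-1/2}Q^{1/2}\Phi.$$

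Then $f(x)=\langle\theta,\psi(x)\rangle$. Moreover, $\mathbb E\|f\|_H^2\le1/8$, so that $\mathbb P(\|f\|_H>1)\le1/8$. By (4) and $Q^{1/2}C_wQ^{1/2}=P$, we have

$$w\|\psi\|^2\le\frac12,\qquad\int w\,\psi\otimes\psi\,d\nu=\frac P{16n}.\tag{16}$$

The posterior of $\theta$ is Gaussian with covariance $M:=(I+\sum_i\psi(x_i)\otimes\psi(x_i))^{-1}$. The posterior variance of $f(x)$ is $v(x):=\langle\psi(x),M\psi(x)\rangle$. Lemma 6.1 with $V=\{0\}$ and (16) give

$$\mathbb E\operatorname{tr}(I-M)\le n\int\min\{1,\|\psi\|^2\}\,d\nu\le n\nu(N)+\frac q{16}\le\frac{5q}{16}.$$

By (16) we also have $2wv\le1$, and thus $\min\{1,2v\}\ge2wv$. Therefore

$$\mathbb E\min\{1,2v(x_0)\}\ge\frac{\mathbb E\operatorname{tr}(PM)}{8n}\ge\frac{q-\mathbb E\operatorname{tr}(I-M)}{8n}\ge\frac{11\,\varepsilon}{128}.\tag{17}$$

*Step 4: Restriction to the ball.* Let $f'$ be a second draw from the posterior, conditionally independent of $f$ given the data. Let $\Omega$ be the event that both $f$ and $f'$ lie in the unit ball. Given $x_0,\dots,x_n$, both functions have the prior distribution, so $\Omega$ has conditional probability at least $3/4$. In addition, $f(x_0)-f'(x_0)$ is conditionally centered Gaussian with variance $2v(x_0)$. Using $\min\{1,ab\}\ge\min\{1,a\}\min\{1,b\}$ for $a,b\ge0$, we obtain

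$$\mathbb E\big[\mathbf 1_\Omega\,L_1(f(x_0),f'(x_0))\big]\ge\Big(\frac12-\frac14\Big)\,\mathbb E\min\{1,2v(x_0)\}.$$

Now let $\hat f$ be an estimator whose maximal risk on the unit ball is $\rho$. We have $L_1(a,b)\le2L_1(c,a)+2L_1(c,b)$, and the joint law of $f'$ and the data equals that of $f$ and the data. Hence the left-hand side is at most $4\rho$. By (17),

$$\rho\ge\frac{11\,\varepsilon}{16\cdot128}=\frac{11}{8192}\,\Psi_n\ge\frac{\Psi_n}{750}.\qquad□$$

*Proof of Theorem 4.2* Given the data and $x_0$, the variable $f(x_0)$ is Gaussian with some variance $v$. By symmetry and unimodality, its conditional mean is an optimal prediction. Hence $\mathcal B_n=\mathbb E\min\{\sigma^2,v\xi^2\}$ with an independent standard normal $\xi$, and

$$\tfrac12\,\mathbb E\min\{\sigma^2,v\}\le\mathcal B_n\le\mathbb E\min\{\sigma^2,v\}.$$

Let $K$ be the Gram matrix of $x_0,\dots,x_n$ and $S:=K(K+\sigma^2)^{-1}$. The Schur complement formula gives $S_{00}=v/(\sigma^2+v)$, and thus $\sigma^2S_{00}\le\min\{\sigma^2,v\}\le2\sigma^2S_{00}$. By exchangeability, $(n+1)\mathbb ES_{00}=\mathbb E\operatorname{tr}S$. By (5), this lies between $1/8$ and $1$ times

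$$\mathcal D\big(n+1,\sigma^2/(n+1)\big)=(n+1)\,\Theta_{n+1}/\sigma^2.$$

We conclude that $\Theta_{n+1}/16\le\mathcal B_n\le2\Theta_{n+1}$. The first assertion follows from $\Theta_n/2\le\Theta_{n+1}\le\Theta_n$. The second follows from (5), Tonelli's theorem, and

$$\log\det(I+\sigma^{-2}K_n)=\int_{\sigma^2/n}^\infty\sum_i\frac{\hat\mu_i}{\hat\mu_i+\lambda}\,\frac{d\lambda}\lambda.\qquad□$$

### 6.4 Proofs Related to SVMs

*Proof of Proposition 5.1* Let $K$ be the Gram matrix of $x_0,\dots,x_n$. We put $S:=K(K+n\lambda)^{-1}$, $h:=S_{00}<1$, and $b:=(I-S)(f(x_i))_{i=0}^n$. Block inversion gives $f_{n,\lambda}(x_0)=(1-h)^{-1}\sum_{i\ge1}S_{0i}y_i$, and therefore

$$f_{n,\lambda}(x_0)-f(x_0)=\frac1{1-h}\Big(\sum_{i\ge1}S_{0i}\big(y_i-f(x_i)\big)-b_0\Big).$$

Since $S^2\le S$, we have $\sum_{i\ge1}S_{0i}^2\le h(1-h)$. If $h\le1/2$, the second moment of the error given $x_0,\dots,x_n$ is thus at most $2\sigma^2h+4b_0^2$. If $h>1/2$, the loss is at most $\sigma^2\le2\sigma^2h$. Hence the risk is at most $2\sigma^2\,\mathbb Eh+4\,\mathbb Eb_0^2$.

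By exchangeability and Lemma 6.1, all $V$ and $N$ satisfy

$$\mathbb Eh=\frac{\mathbb E\operatorname{tr}S}{n+1}\le\frac{\dim V}{n+1}+\nu(N)+\frac1{n\lambda}\int_{X\setminus N}k_V\,d\nu.$$

This gives $\mathbb Eh\le\mathcal D(n,\lambda)/n$. Finally, $b$ is the residual of ridge regression on the noiseless values. Thus $\|b\|^2\le\sum_{i=0}^n(f(x_i)-g(x_i))^2+n\lambda\|g\|_H^2$ for all $g\in H$. Exchangeability yields $\mathbb Eb_0^2\le\int(f-g)^2d\nu+\lambda\|g\|_H^2$. □

*Proof of Theorem 5.2* The implication (ii) ⇒ (iii) follows from Proposition 5.1 with $g=f$, and (iii) ⇒ (i) is trivial.

Assume (i). By Theorem 4.1, there is a $c>0$ such that for every $m\ge1$ we find a set $N_m$ with

$$\nu(N_m)\le cm^{-\gamma}\qquad\text{and}\qquad\mu_i(X\setminus N_m)\le cm^{-\gamma}\quad\text{for all }i>cm^{1-\gamma}.$$

Fix $n$, and let $N$ be the union of the sets $N_{2^ln}$, $l\ge0$, and of $\{x:k(x,x)>L\}$. For sufficiently large $L$, we have $\nu(N)\le Cn^{-\gamma}$, where $C$ does not depend on $n$. Put $j:=\lfloor cn^{1-\gamma}\rfloor$. Since $H$ is separable and $\gamma>1/2$, (3) gives

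$$r_j(X\setminus N)=\sum_{i>j}\mu_i(X\setminus N)\le\sum_{l\ge0}c\,(2^{l+1}n)^{1-\gamma}\cdot c\,(2^ln)^{-\gamma}\le C'n^{1-2\gamma}.$$

Consequently, $\mathcal D(n,n^{-\gamma})\le(c+C+C')\,n^{1-\gamma}$, which is (ii). □

## Appendix A: Two Probabilistic Inequalities

The first inequality is a slightly weakened form of the concentration theorem of McDiarmid and Reed [14].

**Theorem A.1 (Self-bounding functions)** *Let $F\ge0$ be a bounded measurable function of independent variables $x_1,\dots,x_n$, and let each $F_i$ be a measurable function of all these variables except $x_i$. Assume that $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le aF$ for some $a\ge1$. Then, for $s>0$, both $\mathbb P(F\ge\mathbb EF+s)$ and $\mathbb P(F\le\mathbb EF-s)$ are at most $\exp\big(-s^2/(2a(\mathbb EF+s))\big)$.*

The second follows from [21, Lemmas 3.4 and 5.8].

**Theorem A.2 (Matrix Chernoff bound)** *Let $W_1,\dots,W_n$ be independent random symmetric matrices of the same finite size with $0\le W_i\le I$. Then*

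$$\mathbb E\operatorname{tr}\exp\Big(\sum_iW_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_i\mathbb EW_i\Big).$$
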